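\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bs}{\bm{s}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
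\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Reusing Replications in Stochastic Derivative-Free Optimization: Work Complexity for Branching and Monotone Sample Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulation output often jumps as the decision varies, although its expectation is smooth. For such output, derivative-free trust-region methods with common random numbers are known to reach an $\epsilon$-stationary point in $\tO(\epsilon^{-5})$ oracle calls. We lower the exponent by reusing replications across iterations. The result covers branching simulations, whose Lipschitz pieces meet along smooth surfaces that are rarely close together, and sums of a bounded monotone path and a Lipschitz path. If the objective is Lipschitz, bounded below, and has a Lipschitz $p$-th derivative, then $\epsilon^{-3-1/p}$ calls suffice, up to a factor polynomial in the dimension $d$ and in $\log(1/\epsilon)$. This gives $\epsilon^{-4}$ for Lipschitz gradients and $\epsilon^{-7/2}$ for Lipschitz Hessians, from function values alone. Conversely, for fixed $d\ge 60(p+1)$, every algorithm needs $\Omega(\epsilon^{-3-1/p+120/d})$ calls on branching simulations. For that class, $3+1/p$ is therefore the best exponent that holds in all dimensions.
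\end{abstract}

\section{Introduction}\label{sec:intro}
The subject of this paper is the simulation optimization problem
\begin{equation}\label{eq:problem}
\min_{\bx\in\R^d} f(\bx):=\E[F(\bx,\xi)],
\end{equation}
in which $f$ is smooth and possibly nonconvex, and the simulator reports no derivatives. The simulator is driven by iid random number streams $\xi_1,\xi_2,\dots$, called \emph{replications}. An \emph{oracle call} specifies a point $\bx$ and an index $i$, and returns the number $F(\bx,\xi_i)$. Using one index at several points is the device of common random numbers (CRN). The \emph{work} of an algorithm is its number of oracle calls. Every call is charged in full, whether its index is new or old. The task is to find an $\epsilon$-stationary point, meaning a point with $\|\nabla f(\bx)\|\le\epsilon$.

ASTRO-DF \citep{astro} is an adaptive sampling trust-region method for \eqref{eq:problem}. \citet{source} analyze a version built on a coordinate stencil and obtain $\cO(\epsilon^{-2})$ iterations almost surely. They end by asking for the work complexity, and whether it can be reduced by carrying design points and replications from one iteration to the next. \citet{hsp} then bound the work by $\tO(\epsilon^{-6})$ without CRN. With CRN inside each iteration, they obtain $\tO(\epsilon^{-5})$ when the sample paths $F(\cdot,\xi)$ may jump and $\tO(\epsilon^{-4})$ when the paths are Lipschitz. They leave the analysis of CRN across iterations open.

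Jumps are a main reason to use derivative-free methods, because they make pathwise derivatives biased. They are costly for a simple reason. At radius $\Delta\asymp\epsilon$, an iteration needs differences of $f$ with error about $\epsilon\Delta$. A replication jumps inside the trust region with probability about $\Delta$, so a difference has variance about $\Delta$. Each of the $\epsilon^{-2}$ iterations therefore simulates about $\epsilon^{-3}$ replications, of which only about $\epsilon^{-2}$ exhibit a jump.

\paragraph{List of Contributions} We show that the replications with a nearby jump can be tracked as the incumbent moves, so that they need not be found afresh in every iteration.
\begin{enumerate}
\item We give a sampling scheme that estimates differences of $f$ to accuracy $\eta\Delta$ along any adaptively chosen path of $T$ steps of length at most $\Delta$ on a finite mesh. Its work is $\tO(\eta^{-2}(T+\Delta^{-1}))$, against $\tO(\eta^{-2}T\Delta^{-1})$ for fresh sampling (Theorem~\ref{thm:pool}). The scheme requires a moment condition, Assumption~\ref{as:noise}, which we verify for branching and for monotone simulations (Proposition~\ref{prop:classes}).
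\item Under that condition, if $f$ is Lipschitz, bounded below, and has a Lipschitz $p$-th derivative, a trust-region method built on the scheme has work $\tO(\epsilon^{-3-1/p})$ (Theorem~\ref{thm:work}). A version that knows only $p$ and $d$ attains this rate almost surely (Corollary~\ref{cor:as}).
\item On branching simulations in any fixed dimension $d\ge60(p+1)$, every algorithm needs work $\Omega(\epsilon^{-3-1/p+120/d})$, however it reuses replications (Theorem~\ref{thm:lower}). The upper and lower bounds agree up to logarithmic factors when $d=\lceil\log(1/\epsilon)\rceil$.
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
 & $p=1$ & $p=2$ & general $p$\\
\hline
Fresh replications in each iteration (Remark~\ref{rem:fresh}) & $5$ & $4$ & $3+2/p$\\
Reused replications (Theorem~\ref{thm:work}) & $4$ & $7/2$ & $3+1/p$\\
Lower bound as $d\to\infty$ (Theorem~\ref{thm:lower}) & $4$ & $7/2$ & $3+1/p$\\
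\hline
\end{tabular}
\caption{Exponent of $1/\epsilon$ in the work for branching simulations with CRN. The smoothness order assumed by \citet{source} is $p=2$.}
\end{table}

Section~\ref{sec:prelim} reviews earlier work and defines the simulation classes. Section~\ref{sec:alg} states the algorithm, which Section~\ref{sec:analysis} analyzes. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
\subsection{Literature Review}
We group earlier results by what they assume about the sample paths.

\paragraph{smooth or Lipschitz paths:} If the paths have Lipschitz gradients of bounded variance, variance reduction gives $\cO(d\epsilon^{-3})$ function evaluations \citep{spider}. For Lipschitz paths, ASTRO-DF with CRN has work $\tO(\epsilon^{-4})$ \citep{hsp}. Recent developments include stratified sampling \citep{amici} and new analyses of CRN and of random subspaces \citep{partI,partII}. With a gradient oracle, differentiable paths and a Lipschitz Hessian, \citet{regastro} obtain $\tO(\epsilon^{-7/2})$.

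\paragraph{paths with jumps:} The order $\|\bx-\by\|$ of the variance of a CRN difference is classical \citep{gy,lp}. This variance bound is what drives the $\tO(\epsilon^{-5})$ result of \citet{hsp}, the best earlier bound we know of for black-box paths with jumps and $p=1$. Our hypothesis implies the variance bound and asks for more. The additional requirement for branching models, that two nearby jumps be much rarer than one, is familiar from smoothed perturbation analysis \citep{fuhu}. That method and the generalized likelihood ratio method \citep{glr} produce unbiased gradients, but they use the model's internal structure and input distributions. We use neither.

\paragraph{lower bounds:} \citet{carmon} and \citet{arjevani} prove lower bounds for stationarity with chains of hidden directions, in a dimension that is a power of $1/\epsilon$. Such bounds do not settle the exponent of a method whose work is polynomial in $d$. Hidden valleys give bounds in fixed dimension for exact oracles \citep{vavasis,bm,hz}. Two recent preprints show in this setting that the exponent $2$ of gradient descent is optimal in constant dimension \citep{fixedA,fixedB}. Section~\ref{sec:lower} borrows both chains and hidden valleys, and encodes the entrance of each valley in the distribution of a jump.

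\paragraph{origins of the sampling scheme:} We combine inverse probability weighting \citep{ht}, permanent random numbers \citep{brewer}, and the median of means. Refining only those samples that lie near a discontinuity appears in multilevel Monte Carlo \citep{ehm}. Rebuilding a list of nearby objects only after sufficient movement is the idea behind neighbor lists \citep{verlet}. In our problem the distance to a discontinuity is not observed, a coarse test can miss a jump, and the path depends on the replications being reused.

\subsection{Notation}
Vectors are bold, $\bm e^i$ is the $i$-th coordinate vector, and $\bm 1$ is the all-ones vector. The norm is Euclidean for vectors and the operator norm for derivatives. The closed ball with center $\bc$ and radius $r$ is $\cB(\bc;r)$. The symbols $\wedge$ and $\vee$ denote coordinatewise minimum and maximum, and $\E[X;A]=\E[X\mathbf 1_A]$. The notation $\tO$ hides powers of logarithms, of $d$, and of the problem constants. All random objects are assumed measurable. Throughout,
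\[
\theta:=1/(2\sqrt d).
\]

\subsection{Definitions}
A program whose control flow depends on $\bx$ computes one formula for each outcome of its comparisons. The first definition describes this situation.

\begin{definition}[branching model]\label{def:branch}
Let $L\ge1$. We call $F$ an \emph{$L$-branching model} if on each closed unit ball $\cB$ it can be written as
\[
F(\bx,\xi)=A_{\sigma(\bx)}(\bx),\qquad \sigma(\bx)=\big(\mathbf 1\{g_k(\bx)\ge0\}\big)_k .
\]
The finite list of switching functions $g_k$, the pieces $A_\sigma$, and a number $B\ge1$ may depend on $\xi$ and $\cB$. They satisfy the following conditions on $\cB$.
\begin{enumerate}
\item[(i)] Each $A_\sigma$ is $B$-Lipschitz, and $|A_\sigma-A_{\sigma'}|\le B$ for all $\sigma,\sigma'$.
\item[(ii)] Each $g_k$ has a $B$-Lipschitz gradient, and $\|\nabla g_k\|\ge1/B$ wherever $g_k=0$.
\item[(iii)] Let $R_1(\bx)\le R_2(\bx)$ be the two smallest of the distances from $\bx$ to the sets $\{g_k=0\}\cap\cB$, with missing distances equal to $\infty$. For $\bx\in\cB$ and $0<a\le b$,
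\[
\E[B^4]\le L,\qquad \E[B^4;R_1(\bx)\le a]\le La,\qquad \E[B^4;R_1(\bx)\le a,\ R_2(\bx)\le b]\le Lab .
\]
\end{enumerate}
\end{definition}

An example is a finite sum $\sum_k c_k(\bx,\xi)\mathbf 1\{\ba_k^\top\bx\ge\tau_k(\xi)\}$, where the $\ba_k$ are unit vectors, the $c_k$ are uniformly bounded and Lipschitz, and the thresholds $\tau_k$ have bounded marginal and pairwise densities.

\begin{definition}[monotone model]\label{def:mono}
Let $L\ge1$. We call $F$ an \emph{$L$-monotone model} if $F=F^\uparrow+A$, where $A(\cdot,\xi)$ is $L$-Lipschitz, $F^\uparrow(\cdot,\xi)$ is nondecreasing in each coordinate with values in $[0,L]$, and $\E[F^\uparrow(\cdot,\xi)]$ is $L$-Lipschitz.
\end{definition}

No regularity of the jump set is required here. For example, give the tasks of a stochastic activity network independent exponential durations with means $e^{x_1},\dots,e^{x_d}$, and let $F^\uparrow$ indicate a missed deadline. Its mean is the convolution of a bounded function with a product of Gumbel densities, so it has bounded derivatives of every order.

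\begin{definition}[probe weight]\label{def:probe}
The \emph{probe} with center $\bc$ and radius $r$ consists of the $2d$ points $\bc\pm r\bm e^i$ and the two points $\bc\pm r\bm1/\sqrt d$. Let $V(\bc,r,\xi)$ be the largest minus the smallest value of $F(\cdot,\xi)$ on the probe. The \emph{probe weight} is
\[
w(\bc,r,\xi):=1\wedge\big(r+V(\bc,r,\xi)\big).
\]
\end{definition}

\begin{definition}[design set]\label{def:design}
For a degree $p\ge1$ and a radius $\Delta$, let
\[
\cD:=\{\Delta\ba/p:\ \ba\in\mathbb Z_{\ge0}^d,\ a_1+\dots+a_d\le p\}\subset\cB(\bm0;\Delta),\qquad \Gamma:=p\,\big(2p(d+1)\big)^p .
\]
Then $|\cD|\le(d+1)^p$, and data on $\cD$ have a unique polynomial interpolant of degree at most $p$.
\end{definition}

\section{Trust-Region Search with Reused Replications}\label{sec:alg}
The method has two parts. Algorithm~\ref{alg:pool} maintains a pool of replications and estimates differences of $f$. Algorithm~\ref{alg:tr} is a fixed-radius trust-region method that uses these estimates.

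The inputs of the pool are a noise constant $K\ge1$, a radius $0<\Delta\le\theta/(2K)$, an accuracy $\eta\in(0,1)$, a failure probability $\alpha\in(0,1)$, and a finite set $\cX\subset\R^d$ with $|\cX|\ge2$. Only the cardinality of $\cX$ enters the computation. Put $r_j=2^{-j}/K$, let $J$ be the largest index with $\theta r_J\ge2\Delta$, and set
\begin{equation}\label{eq:pool}
n_0=\left\lceil\frac{4(J+1)K}{\eta^2\Delta}\right\rceil,\qquad
G=\left\lceil8\log\frac{2|\cX|^{J+3}}{\alpha}\right\rceil,\qquad n=Gn_0 .
\end{equation}

\begin{algorithm}[ht]
\caption{Replication pool}\label{alg:pool}
\begin{algorithmic}[1]
\STATE \emph{Initialization.} Split the indices $1,\dots,n$ into $G$ groups of size $n_0$. Draw independent uniform variables $U_1,\dots,U_n$ on $(0,1)$. Set $\cI_{-1}=\{1,\dots,n\}$ and $\pi_{-1,i}=1$.
\STATE \textsc{Move}$(\bx)$. On the first call let $j_0=0$. On later calls let $j_0$ be the smallest $j$ with $\|\bx-\bc_j\|>\theta r_j/2$, and do nothing if there is none. For $j=j_0,\dots,J$, \emph{rebuild level $j$}:
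\[
\bc_j=\bx,\qquad \pi_{j,i}=\pi_{j-1,i}\wedge w(\bc_j,r_j,\xi_i)\ \ (i\in\cI_{j-1}),\qquad \cI_j=\{i\in\cI_{j-1}:U_i\le\pi_{j,i}\}.
\]
\STATE \textsc{Diff}$(\by)$. Let $\bx$ be the argument of the latest \textsc{Move}. Set
\[
Z_i=\big(F(\by,\xi_i)-F(\bx,\xi_i)\big)/\pi_{J,i}\quad(i\in\cI_J),\qquad Z_i=0\quad(i\notin\cI_J).
\]
Return a median of the $G$ group averages of the $Z_i$.
\end{algorithmic}
\end{algorithm}

The inputs of the trust-region method are $p$, constants $K,L\ge1$, and $\epsilon,\alpha\in(0,1)$. It sets
\begin{equation}\label{eq:params}
\eta=\frac{\epsilon}{48\Gamma},\qquad
\Delta=\Big(\frac\eta L\Big)^{1/p}\wedge\frac{\theta}{2K},\qquad
T=\left\lfloor\frac{8L}{\epsilon\Delta}\right\rfloor+1,\qquad
\delta_0=\frac{\epsilon\Delta}{16L\sqrt d},
\end{equation}
and initializes one pool with $\cX=\big(\delta_0\mathbb Z^d\cap\cB(\bm0;T\Delta)\big)+\cD$.

\begin{algorithm}[ht]
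\caption{Trust-region search with reused replications}\label{alg:tr}
\begin{algorithmic}[1]
\STATE Set $\bX_0=\bm0$.
\FOR{$k=0,1,\dots,T-1$}
\STATE \emph{Model construction.} Call \textsc{Move}$(\bX_k)$. Let $M_k$ be the polynomial of degree at most $p$ with $M_k(\bm0)=0$ and $M_k(\bs)=\textsc{Diff}(\bX_k+\bs)$ for $\bs\in\cD\setminus\{\bm0\}$.
\STATE \emph{Subproblem.} Let $\bS_k$ minimize $M_k(\bs)+\epsilon\|\bs\|^2/(4\Delta)$ over $\|\bs\|\le\Delta$.
\STATE \emph{Update.} If $\|\bS_k\|<\Delta$, return $\bX_k+\bS_k$. Otherwise round each coordinate of $\bS_k$ toward zero to a multiple of $\delta_0$, and add the result to $\bX_k$ to obtain $\bX_{k+1}$.
\ENDFOR
\STATE Return $\bX_T$.
\end{algorithmic}
\end{algorithm}

\paragraph{Model construction} The anchors $\bc_0,\dots,\bc_J$ are past incumbents, and $\cI_j$ holds the replications that appear to vary near $\bc_j$ at scale $r_j$. A replication that looks flat still has weight at least $r_j$. This keeps the weighted differences unbiased when two jumps cancel on a probe.

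\paragraph{Updating the incumbent} Rounding confines all queries to $\cX$, which lets a union bound handle the dependence between the iterates and the pool. For $p\le2$ the subproblem is an ordinary trust-region subproblem. For $p\ge3$ it is a polynomial optimization problem, whose arithmetic cost we do not count.

\paragraph{Simulation budget} Level $j$ involves about $nr_j$ replications and is rebuilt once per distance of about $r_j$. Every level thus costs about $n$ calls per unit distance traveled. Fresh sampling costs about $n$ calls per step of length $\Delta$.

\section{Consistency and Complexity Analysis}\label{sec:analysis}
\begin{assumption}[function]\label{as:fn}
For an integer $p\ge1$ and a constant $L\ge1$, the function $f$ is $p$ times differentiable, both $f$ and $\nabla^pf$ are $L$-Lipschitz, and $f(\bm0)-\inf f\le L$.
\end{assumption}

\begin{assumption}[stochastic noise]\label{as:noise}
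There is $K\ge1$ such that for all $\bc\in\R^d$, $0<r\le1/K$, and $\bx,\by\in\cB(\bc;\theta r)$,
\begin{equation}\label{eq:probe}
\E[w(\bc,r,\xi)]\le Kr,\qquad
\E\left[\frac{(F(\by,\xi)-F(\bx,\xi))^2}{w(\bc,r,\xi)}\right]\le K\|\by-\bx\| .
\end{equation}
\end{assumption}

The first inequality says that a probe flags few replications. The second says that it seldom overlooks a jump near its center. Both assumptions remain true when their constants are increased. The following proposition is proved in Appendix~\ref{app:classes}.

\begin{proposition}\label{prop:classes}
Every $L$-branching model and every $L$-monotone model satisfies Assumption~\ref{as:noise} with $K=25\sqrt d\,L^2$.
\end{proposition}

\subsection{Useful Existing Results}
We use the Hoeffding and Chernoff inequalities in the following forms.
\begin{lemma}\label{lem:tails}
(a) If each of $G$ independent events has probability at most $1/4$, then at least half of them occur with probability at most $e^{-G/8}$. (b) If $X$ is binomial and $\E X\le\mu$, then $\PP\{X\ge2\mu\}\le e^{-\mu/3}$.
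\end{lemma}

\subsection{Model Quality}
The first theorem concerns the pool alone. It applies to any method that moves on $\cX$ in short steps, including coordinate direct search with a fixed step size.

\begin{theorem}\label{thm:pool}
Let Assumption~\ref{as:noise} hold. There is an event $\cE$, determined by $(\xi_i,U_i)_{i\le n}$, with $\PP(\cE)\ge1-\alpha$, on which the following statements hold for all sequences of calls with arguments in $\cX$.
\begin{enumerate}
\item[(a)] If the latest move was to $\bx$ and $\|\by-\bx\|\le\Delta$, then \textup{\textsc{Diff}}$(\by)$ is within $\eta\Delta$ of $f(\by)-f(\bx)$.
\item[(b)] Suppose there are at most $T$ moves, consecutive positions are at most $\Delta$ apart, and each move is followed by at most $q$ differences. Then the work is at most
\[
640\,d^{3/2}K^2(J+1)(J+1+q)\,G\cdot\eta^{-2}\big(T+\Delta^{-1}\big).
\]
\end{enumerate}
\end{theorem}

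\begin{proof}
\emph{The event.} Call a tuple $(\bc_0,\dots,\bc_J,\bx,\by)\in\cX^{J+3}$ admissible if $\|\by-\bx\|\le\Delta$ and $\bx,\by\in\cB(\bc_j;\theta r_j)$ for every $j$. Fix such a tuple and define
\[
D_i=F(\by,\xi_i)-F(\bx,\xi_i),\qquad \pi_i=\min_{j\le J}w(\bc_j,r_j,\xi_i),\qquad \widetilde Z_i=D_i\mathbf 1\{U_i\le\pi_i\}/\pi_i .
\]
The $\widetilde Z_i$ are iid. Integrating over $U_i$ and using \eqref{eq:probe} gives
\[
\E\widetilde Z_i=f(\by)-f(\bx),\qquad
\E\widetilde Z_i^2=\E\frac{D_i^2}{\pi_i}\le\sum_{j=0}^J\E\frac{D_i^2}{w(\bc_j,r_j,\xi_i)}\le(J+1)K\Delta .
\]
By Chebyshev's inequality and \eqref{eq:pool}, a group average errs by more than $\eta\Delta$ with probability at most $1/4$. By Lemma~\ref{lem:tails}(a), the median does so with probability at most $e^{-G/8}$.

Next fix $\bc\in\cX$ and $j\le J$. The number of indices with $U_i\le w(\bc,r_j,\xi_i)$ is binomial with mean at most $nKr_j$. Since $n_0\ge4/\Delta$ and $r_j\ge2\Delta$, we have $nKr_j\ge8G$. Lemma~\ref{lem:tails}(b) shows that
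\begin{equation}\label{eq:count}
\#\{i:U_i\le w(\bc,r_j,\xi_i)\}\le2nKr_j
\end{equation}
except with probability $e^{-G/8}$.

Let $\cE$ be the event that the median is accurate for every admissible tuple and that \eqref{eq:count} holds for every $(\bc,j)$. There are at most $|\cX|^{J+3}+(J+1)|\cX|\le2|\cX|^{J+3}$ conditions, so $\PP(\cE)\ge1-\alpha$.

\emph{Part (a).} Whenever a level is rebuilt, so are all finer levels. After each move, therefore,
\[
\cI_j=\Big\{i:U_i\le\min_{l\le j}w(\bc_l,r_l,\xi_i)\Big\}
\]
for the current anchors, and $\pi_{j,i}$ equals this minimum on $\cI_j$. After \textsc{Move}$(\bx)$ we also have $\|\bx-\bc_j\|\le\theta r_j/2$ for all $j$. Since $\Delta\le\theta r_j/2$, the current tuple is admissible. The $Z_i$ computed by \textsc{Diff} are the $\widetilde Z_i$ of that tuple, and (a) follows.

\emph{Part (b).} Consider a move, other than the first, at which $j_0=l$. The path has traveled more than $\theta r_l/2$ since $\bc_l$ was last set. There are thus at most $2T\Delta/(\theta r_l)$ such moves. Summing over $l\le j$, level $j$ is rebuilt at most $1+4T\Delta/(\theta r_j)$ times.

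A rebuild costs $(2d+2)|\cI_{j-1}|$ calls. We have $|\cI_{j-1}|\le4nKr_j$, by \eqref{eq:count} when $j\ge1$ and by $Kr_0=1$ when $j=0$. Since $\sum_jKr_j\le2$, all rebuilds together cost at most
\[
16dn\big(2+8\sqrt d\,(J+1)KT\Delta\big).
\]
The choice of $J$ gives $r_J<4\Delta/\theta$, so a difference costs $2|\cI_J|\le32\sqrt d\,nK\Delta$ calls. The total is at most $128d^{3/2}K(J+1+q)\,n(1+T\Delta)$. Substituting $n\le5G(J+1)K/(\eta^2\Delta)$ proves (b).
\end{proof}

\begin{lemma}\label{lem:model}
Let Assumptions~\ref{as:fn} and~\ref{as:noise} hold. On $\cE$, every model built by Algorithm~\ref{alg:tr} satisfies, for $\|\bs\|\le\Delta$,
\[
|M_k(\bs)-f(\bX_k+\bs)+f(\bX_k)|\le\epsilon\Delta/16,\qquad
\|\nabla M_k(\bs)-\nabla f(\bX_k+\bs)\|\le\epsilon/16 .
\]
\end{lemma}

\begin{proof}
Let $Q$ be a polynomial of degree at most $p$ with $|Q|\le E$ on $\cD$. Newton's forward difference formula gives
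\[
Q(\bs)=\sum_{a_1+\dots+a_d\le p}q_{\ba}\prod_{i=1}^d\binom{ps_i/\Delta}{a_i},\qquad |q_{\ba}|\le2^pE .
\]
Each product consists of at most $p$ factors $(ps_i/\Delta-l)/(l+1)$ with $0\le l<p$. On $\cB(\bm0;\Delta)$ such a factor has absolute value at most $p$ and gradient norm at most $p/\Delta$. Hence $|Q|\le\Gamma E$ and $\|\nabla Q\|\le\Gamma E/\Delta$ on that ball.

Let $Q_k$ be the Taylor polynomial of degree $p$ of $\bs\mapsto f(\bX_k+\bs)-f(\bX_k)$. On the ball its error is at most $L\Delta^{p+1}\le\eta\Delta$, and its gradient error is at most $L\Delta^p\le\eta$. Steps have length at most $\Delta$, so $\bX_k+\cD\subset\cX$. Theorem~\ref{thm:pool}(a) gives $|M_k-Q_k|\le2\eta\Delta$ on $\cD$. Applying the first paragraph to $M_k-Q_k$ bounds the two errors by $3\Gamma\eta\Delta$ and $3\Gamma\eta$. Finally, $3\Gamma\eta=\epsilon/16$.
\end{proof}

\subsection{Convergence}
\begin{theorem}\label{thm:conv}
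Let Assumptions~\ref{as:fn} and~\ref{as:noise} hold. On $\cE$, Algorithm~\ref{alg:tr} returns an $\epsilon$-stationary point within $T$ iterations.
\end{theorem}

\begin{proof}
If $\|\bS_k\|<\Delta$, optimality in the subproblem gives $\|\nabla M_k(\bS_k)\|=\epsilon\|\bS_k\|/(2\Delta)\le\epsilon/2$. By Lemma~\ref{lem:model}, the returned point is $\epsilon$-stationary.

If $\|\bS_k\|=\Delta$, comparison with $\bs=\bm0$ gives $M_k(\bS_k)\le-\epsilon\Delta/4$. The model error is at most $\epsilon\Delta/16$, and rounding changes $f$ by at most $L\sqrt d\,\delta_0=\epsilon\Delta/16$. Therefore $f(\bX_{k+1})\le f(\bX_k)-\epsilon\Delta/8$. This cannot happen $T$ times, because $T\epsilon\Delta/8>L$.
\end{proof}

\subsection{Complexity}
\begin{theorem}\label{thm:work}
Let Assumptions~\ref{as:fn} and~\ref{as:noise} hold. With probability at least $1-\alpha$, Algorithm~\ref{alg:tr} returns an $\epsilon$-stationary point after at most
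\begin{equation}\label{eq:work}
(2dKL)^{C_p}\;\epsilon^{-3-1/p}\,\log^4\frac{2}{\epsilon\alpha}
\end{equation}
oracle calls, where $C_p$ depends only on $p$.
\end{theorem}

\begin{proof}
Work on $\cE$, and apply Theorem~\ref{thm:conv} and Theorem~\ref{thm:pool}(b) with $q=(d+1)^p$. Write $\lesssim$ for inequality up to a power of $2dKL$ whose exponent depends only on $p$. From \eqref{eq:params},
\[
\eta^{-2}\lesssim\epsilon^{-2},\qquad \Delta^{-1}\lesssim\epsilon^{-1/p},\qquad T\lesssim\epsilon^{-1-1/p},\qquad J+1\lesssim\log(2/\epsilon).
\]
Also $|\cX|\le(d+1)^p(1+2T\Delta/\delta_0)^d$, so $\log|\cX|\lesssim\log(2/\epsilon)$ and $G\lesssim\log^2(2/(\epsilon\alpha))$. Substitution gives \eqref{eq:work}.
\end{proof}

\begin{remark}\label{rem:fresh}
Since $w\le1$, condition \eqref{eq:probe} bounds the variance of a plain CRN difference by $K\Delta$. Running Algorithm~\ref{alg:tr} with fresh replications therefore costs $\tO(\eta^{-2}\Delta^{-1})$ per iteration and $\tO(\epsilon^{-3-2/p})$ in total. For $p=1$ this is the rate of \citet{hsp}.
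\end{remark}

The constants need not be known. For $k=1,2,\dots$, let \emph{stage $k$} run Algorithm~\ref{alg:tr} with a new pool, $\epsilon=\alpha=2^{-k}$, and $K=L=k$. Stop the stage and return $\bm0$ if it would exceed the corresponding budget \eqref{eq:work}. Let $\widehat\bX_k$ be the point returned, and let $W_\epsilon$ be the total work until some stage first returns an $\epsilon$-stationary point.

\begin{corollary}\label{cor:as}
Let Assumptions~\ref{as:fn} and~\ref{as:noise} hold with some constants. Almost surely, $\|\nabla f(\widehat\bX_k)\|\to0$ and
\[
W_\epsilon\le\epsilon^{-3-1/p}\big(2d\log(1/\epsilon)\big)^{C_p'}
\]
for all sufficiently small $\epsilon$, where $C_p'$ depends only on $p$.
\end{corollary}

\begin{proof}
For all large $k$ both assumptions hold with constant $k$, so stage $k$ fails with probability at most $2^{-k}$. By the Borel--Cantelli lemma, almost surely $\|\nabla f(\widehat\bX_k)\|\le2^{-k}$ for all large $k$. Now sum the budgets over $k\le\lceil\log_2(1/\epsilon)\rceil$.
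\end{proof}

\section{A Lower Bound on the Work}\label{sec:lower}
An algorithm may now choose each point and each replication index as an arbitrary function of earlier answers and its own randomness.

\begin{theorem}\label{thm:lower}
For each integer $p\ge1$ there are constants $L_p\ge1$ and $c_p>0$ with the following property. Let $d\ge60(p+1)$ and $0<\epsilon\le c_pd^{-2}$. For every algorithm that makes at most
\[
c_p\,d^{-4}\,\epsilon^{-3-1/p+120/d}
\]
oracle calls, there is an $L_p$-branching model, satisfying Assumption~\ref{as:fn} with $L=L_p$, on which the algorithm evaluates or returns an $\epsilon$-stationary point with probability at most $4\sqrt\epsilon$. On each unit ball this model has at most one switching function, which is affine, and its pieces have derivatives of orders $1,\dots,p+1$ bounded by $L_p$.
\end{theorem}

Paths this smooth and without jumps can be handled with $\cO(d\epsilon^{-3})$ work \citep{spider}. The additional power of $\epsilon$ is thus caused by the jumps.

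The instance is a chain of nearly $\epsilon^{-1}$ \emph{stations}. Each station is a shallow cone with a thin valley that leads from its apex to a target. Finding the valley by chance is unlikely, and locating the apex takes nearly $\epsilon^{-2-1/p}$ replications. A station can be sampled only from the target of a neighboring station.

Set
\[
m=\lfloor(d-1)/2\rfloor,\qquad \Lambda=40\,\epsilon^{-7/(m-1)},\qquad \lambda=4m\Lambda^2\epsilon,\qquad \rho=\lambda^{1/p}.
\]
Since $m-1\ge28(p+1)$, we have $\Lambda^{2p}\lambda\le4m\,40^{2p+2}\sqrt\epsilon$. By taking $c_p$ small, we may assume that $2\Lambda^2\rho\le1$ and that $\lambda$ is below any given absolute constant. In this section $C$ denotes constants that depend at most on $p$.

Fix a smooth $\psi:\R\to[0,1]$ with $\psi=1$ on $(-\infty,1]$, $\psi=0$ on $[2,\infty)$, and $\psi'<0$ on $(1,2)$. Fix also a smooth, odd, nondecreasing $\chi$ with $\chi=1$ on $[1,\infty)$ and $\chi(\tau)\ge\tau$ on $[0,1]$. The derivatives of $\by\mapsto\psi(\|\by\|)$ have bounds that do not depend on the dimension.

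\subsection{One Station}
Let $\bnu$ be uniform on the unit sphere of $\R^m$, and define the cone
\[
\phi(\by)=\E\int_0^{\bnu^\top\by}\chi(\tau/\rho)\,d\tau\ \ge0 .
\]
By symmetry, $\nabla\phi(\by)=\E[\chi(\bnu^\top\by/\rho)\bnu]$ is a nonnegative multiple of $\by$. Its norm is at most $1$, and it is at least $\E[\nu_1^2]=1/m$ when $\|\by\|\ge\rho$.

Given a unit vector $\bv$, write points of $\R^m$ as $R\bv+\by_\perp$ with $\by_\perp\perp\bv$. Define the depth, the width, and the valley by
\begin{gather*}
\kappa(R)=2\psi(R-\Lambda+1)\int_{-\infty}^R\psi(-\tau/\rho)\,d\tau,\qquad
\omega(R)=\rho+\frac{R+2\rho}{\Lambda},\\
\Phi(R\bv+\by_\perp)=\kappa(R)\,\psi\big(\|\by_\perp\|/\omega(R)\big),
\end{gather*}
with $\Phi=0$ for $R\le-2\rho$. The depth $\kappa\ge0$ vanishes outside $[-2\rho,\Lambda+1]$, is nondecreasing up to $\Lambda$, and has slope $2$ on $[-\rho,\Lambda]$. Checking the intervals $[-2\rho,-\rho]$, $[-\rho,\Lambda]$ and $[\Lambda,\Lambda+1]$ separately gives $|\kappa^{(j)}|\le C\Lambda\omega^{1-j}$ for $0\le j\le p+1$. On these intervals $\omega\ge\rho$ and $0<\omega'\le1$. The chain rule now gives
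\begin{equation}\label{eq:derivs}
|\Phi|\le C\Lambda,\qquad \|\nabla^j\Phi\|\le C\Lambda\rho^{1-j},\qquad \|\nabla^j\phi\|\le C\rho^{1-j}\qquad(1\le j\le p+1).
\end{equation}
The constants for $|\Phi|$ and for $j=1$ are absolute.

A station is specified by a unit vector $\bv$ and an apex $\bze\in\cB(\bm0;\Lambda^2\rho)$. Its target is $\bz=\bze+\Lambda\bv$. Its potential, lock, and gate are
\[
u(\by)=\frac\lambda\Lambda\big[\phi(\by-\bze)-\Phi(\by-\bze)\big],\qquad
\ell(\by)=\psi\Big(\frac{\|\by-\bz\|}{5}\Big),\qquad
b(\by)=\psi\Big(\frac{\|\by-\bz\|}{10}\Big).
\]
Note that $b=1$ wherever $\ell>0$.

\begin{lemma}\label{lem:station}
If $\ell(\by)<1$ and $a\ge0$, then $\|\nabla u(\by)-a\nabla\ell(\by)\|\ge2\epsilon$.
\end{lemma}

\begin{proof}
Write $\by-\bze=R\bv+\by_\perp$. After division by $\lambda/\Lambda$, the vector in question is
\[
\bm g=\nabla\phi-\nabla\Phi+a'\big((R-\Lambda)\bv+\by_\perp\big)
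\]
for some $a'\ge0$, with the gradients taken at $\by-\bze$. Since $\lambda/(2m\Lambda^2)=2\epsilon$, it suffices to prove $\|\bm g\|\ge1/(2m\Lambda)$.

The component of each of the three terms orthogonal to $\bv$ is a nonnegative multiple of $\by_\perp$. If $\|\by_\perp\|\ge\rho\vee(|R|/\Lambda)$, then $\rho\le\|\by-\bze\|\le2\Lambda\|\by_\perp\|$, and $\nabla\phi$ alone contributes at least $1/(2m\Lambda)$. Assume therefore that $\|\by_\perp\|<\rho\vee(|R|/\Lambda)$.
\begin{itemize}
\item If $R<-\rho$, then $\|\by_\perp\|<|R|$ and $\bv^\top\nabla\phi\le-1/(2m)$. Here $\kappa$ and $\omega$ are nondecreasing, so $\bv^\top\nabla\Phi\ge0$. Hence $\bv^\top\bm g\le-1/(2m)$.
\item If $-\rho\le R\le\Lambda$, then $\|\by_\perp\|<\omega(R)$ and $\nabla\Phi=2\bv$. Hence $\bv^\top\bm g\le-1$.
\item If $\Lambda<R\le\Lambda+1$, then $\|\by-\bz\|\le3$, which contradicts $\ell(\by)<1$.
\item If $R>\Lambda+1$, then $\nabla\Phi=\bm0$ and $\|\by_\perp\|<R$. Hence $\bv^\top\bm g\ge1/(2m)$.\qedhere
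\end{itemize}
\end{proof}

Let $\cT$ be the union of $\cB(\bz;20)$ and the support of $\Phi(\cdot-\bze)$. The lock, the gate and the valley all vanish outside $\cT$.

\begin{lemma}\label{lem:hit}
Let $\bze$ be uniform in $\cB(\bm0;\Lambda^2\rho)$ and let $\bv$ be an independent uniform unit vector. Then $\PP\{\by\in\cT\}\le2\epsilon^7$ for every fixed $\by\in\R^m$.
\end{lemma}

\begin{proof}
The event $\|\by-\bze\|\le\Lambda\rho$ has probability at most $\Lambda^{-m}\le\epsilon^7$. Suppose it fails, and write $\by-\bze=R\bv+\by_\perp$. On the support of the valley,
\[
\|\by_\perp\|\le2\omega(R)\le3\rho+2\|\by-\bze\|/\Lambda\le5\|\by-\bze\|/\Lambda .
\]
On $\cB(\bz;20)$ we have $\|\by_\perp\|\le20$ and $\|\by-\bze\|\ge\Lambda/2$. In both cases the angle between $\bv$ and $\by-\bze$ has sine at most $40/\Lambda$. Given $\bze$, the squared sine has the $\mathrm{Beta}(\frac{m-1}2,\frac12)$ distribution, which stochastically dominates $\mathrm{Beta}(\frac{m-1}2,1)$. The probability is thus at most $(40/\Lambda)^{m-1}=\epsilon^7$.
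\end{proof}

We next encode the apex in a jump. A \emph{datum} of the station is a triple $(\bnu,\tau,Y)$. The direction $\bnu$ is uniform on the sphere, $\tau$ is independent and uniform on $[-1,1]$, and $Y\in\{-1,1\}$ has conditional mean
\[
\mu(\bnu,\tau)=\frac\lambda\Lambda\Big[\chi\Big(\frac{\tau-\bnu^\top\bze}{\rho}\Big)-\chi\Big(\frac\tau\rho\Big)\Big].
\]
We use the convention $\sgn0=1$.

\begin{lemma}\label{lem:datum}
For every fixed apex and every $\by\in\R^m$,
\[
\E[Y\sgn(\bnu^\top\by-\tau)]=\frac\lambda\Lambda\big[\phi(\by-\bze)-\phi(\by)\big],\qquad \E[\mu^2]\le8\lambda^2\rho .
\]
\end{lemma}

\begin{proof}
We have $|\mu|\le2\lambda/\Lambda$. Also $\mu=0$ unless $|\tau|\le\|\bze\|+\rho$, and $\|\bze\|+\rho\le2\Lambda^2\rho\le1$. This proves the second claim. For the first, fix $\bnu$ and let
\[
Q(s)=\frac\lambda\Lambda\int_s^{s-\bnu^\top\bze}\chi(\tau/\rho)\,d\tau .
\]
Then $Q'=\mu(\bnu,\cdot)$ and $Q(+\infty)=-Q(-\infty)$. Hence $Q(s)=\frac12\int_{-1}^1\mu(\bnu,\tau)\sgn(s-\tau)\,d\tau$. Put $s=\bnu^\top\by$ and average over $\bnu$.
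\end{proof}

\subsection{The Chain}
Write $\bx=(t,\by^0,\by^1)\in\R\times\R^m\times\R^m$, ignoring one coordinate if $d$ is even. We use $P$ stations, with $P$ specified below, and mark the objects of station $k$ by a subscript. Station $k$ acts on the block $\by_k:=\by^{k\bmod2}$, so neighboring stations act on different blocks. Put $\ell_0\equiv b_0\equiv1$ and $b_{P+1}\equiv0$.

The coordinate $t$ engages and releases the locks in turn. Define
\[
h_k(t)=\psi(12k+2-t)\,\psi(t-12k-17)\quad(1\le k<P),\qquad h_P(t)=\psi(12P+2-t),
\]
\[
\Pi(\bx)=\prod_{k=1}^P\big[1-h_k(t)(1-\ell_k(\by_k))\big].
\]
The function $h_k$ rises from $0$ to $1$ on $[12k,12k+1]$ and, if $k<P$, falls to $0$ on $[12k+18,12k+19]$. Call these the \emph{transitions} of station $k$. The \emph{partner} of the first is $j=k-1$, and that of the second is $j=k+1$. During a transition,
\begin{equation}\label{eq:transition}
\Pi=\ell_j(\by_j)\big[1-h_k(t)(1-\ell_k(\by_k))\big].
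\end{equation}
Outside the transitions, $\Pi$ is a product of at most two locks on different blocks. For $t\le12$ it equals $1$.

With $\beta(t)=\psi(t)\psi(1-t)$, define the access functions
\[
\Theta_k(\bx)=\beta(t-12k)\,b_{k-1}(\by_{k-1})+\beta(t-12k-18)\,b_{k+1}(\by_{k+1}).
\]
The function $\beta$ equals $1$ on $[0,1]$ and vanishes outside $[-1,2]$. The shifts above are distinct multiples of $6$. Hence on any unit ball at most one $\Theta_k$ is not identically zero. Let
\[
f_1(\bx)=\frac\lambda\Lambda\big[\phi(\by^0)+\phi(\by^1)\big]+\sum_{k=1}^P\Theta_k(\bx)\Big[u_k(\by_k)-\frac\lambda\Lambda\phi(\by_k)\Big].
\]
By \eqref{eq:derivs} and $\|\bze_k\|\le1$, each bracket in the sum and its gradient are bounded by an absolute multiple of $\lambda$. Thus $\|\nabla f_1\|\le C_1\lambda$ for an absolute constant $C_1\ge1$, whatever the value of $P$. Now set
\[
\gamma=4C_1\lambda,\qquad P=\lfloor1/\gamma\rfloor,\qquad H(t)=1+2\gamma\int_0^t\psi(s-12P)\,ds,
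\]
and define the objective
\[
f(\bx)=\gamma t-H(t)\Pi(\bx)+f_1(\bx).
\]
A replication $\xi$ consists of one independent datum for each station, and the sample path is
\begin{align}
F(\bx,\xi)={}&\gamma t-H(t)\Pi(\bx)+\frac\lambda\Lambda\big[\phi(\by^0)+\phi(\by^1)\big]\nonumber\\
&+\sum_{k=1}^P\Theta_k(\bx)\Big[Y_k\sgn(\bnu_k^\top\by_k-\tau_k)-\frac\lambda\Lambda\Phi_k(\by_k-\bze_k)\Big].\label{eq:F}
\end{align}
By Lemma~\ref{lem:datum}, $\E F=f$.

\begin{lemma}\label{lem:class}
For every choice of stations, $f$ and $F$ have the regularity stated in Theorem~\ref{thm:lower}.
\end{lemma}

\begin{proof}
For $t\le0$ we have $\gamma t-H\Pi=-1-\gamma t$. For $t\ge0$ we have $1\le H\le C$, and locally at most two factors of $\Pi$ differ from $1$. So $\gamma t-H\Pi\ge-C$, and its derivatives of orders $1,\dots,p+1$ are bounded by $C$. The same statements hold for $f_1$, by \eqref{eq:derivs} and because $\lambda\rho^{1-j}\le1$ for $j\le p+1$. As $f(\bm0)=-1$, Assumption~\ref{as:fn} follows.

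On a unit ball at most one summand of \eqref{eq:F} is present. Its switching function $g=\bnu_k^\top\by_k-\tau_k$ is affine with unit gradient. Hence $R_2=\infty$ and $\PP\{R_1(\bx)\le a\}\le\PP\{|g(\bx)|\le a\}\le a$. The two pieces are obtained by replacing the sign with $\pm1$. They differ by at most $2$ and obey the same derivative bounds. Definition~\ref{def:branch} therefore holds with a constant $B$.
\end{proof}

\begin{lemma}\label{lem:nostat}
If $\ell_P(\by_P)=0$, then $\|\nabla f(\bx)\|\ge2\epsilon$.
\end{lemma}

\begin{proof}
Suppose first that $t$ lies in a transition of station $k$ with partner $j$, and that $\ell_j(\by_j)>0$ and $\ell_k(\by_k)<1$. Then $\Theta_k=b_j(\by_j)=1$. By \eqref{eq:transition}, the gradient of $f$ in the block $\by_k$ is $\nabla u_k-H\ell_jh_k\nabla\ell_k$, and Lemma~\ref{lem:station} applies.

In every other case $\partial_t\Pi=0$, so $\partial_tf=\gamma-H'\Pi+\partial_tf_1$. Here $0\le H'\le2\gamma$ and $|\partial_tf_1|\le\gamma/4$.
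\begin{itemize}
\item If $\Pi\le1/4$, then $\partial_tf\ge\gamma/4\ge\lambda$.
\item If $\Pi\ge3/4$, then $t<12P+1$, because $\ell_P(\by_P)=0$. Hence $H'=2\gamma$ and $\partial_tf\le-\gamma/4\le-\lambda$.
\item Let $1/4<\Pi<3/4$. Then $t>12$, so $H\ge1$. Outside the transitions $\Pi$ is a product of at most two locks. In a transition we must have $\ell_k(\by_k)=1$, so $\Pi=\ell_j(\by_j)$ as a function of $\by_j$. In either case there is a block in which $\Pi$ is a lock, with value in $[1/4,\sqrt3/2]$, times a factor of at least $1/4$. On that range of values $|\psi'|$ is bounded away from zero. The gradient of $f$ in this block therefore has norm at least $c-C_1\lambda\ge\lambda$, where $c>0$ is absolute.
\end{itemize}
Since $\lambda\ge2\epsilon$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Draw the stations independently as in Lemma~\ref{lem:hit}, and put $N=\lfloor1/(8\lambda^2\rho)\rfloor$. Since $56/(m-1)\le120/d$, there are absolute constants $c,c'>0$ with
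\[
\epsilon^{-4}\ \ge\ PN\ \ge\ c\,\lambda^{-3-1/p}\ \ge\ c'\,d^{-4}\epsilon^{-3-1/p+120/d}.
\]
It is enough to treat an algorithm that makes at most $PN$ calls. Regard its output as one more query, which receives no answer.

Say that a query \emph{hits} station $k$ if $\by_k\in\cT_k$, and that a call \emph{accesses} station $k$ if $\Theta_k(\bx)\ne0$. A call accesses at most one station. A call that accesses a station $k\ge2$ also hits $k-1$ or $k+1$. Call station $k$ \emph{premature} if it is hit and, before its first hit, it was accessed with at most $N$ distinct replication indices.

\emph{Step 1: success requires a premature station.} By Lemma~\ref{lem:nostat}, an $\epsilon$-stationary query hits station $P$. Suppose this happens and no station is premature. Fix $k$, and consider the first query that hits some station $k'\ge k$. Station $k'$ was accessed by an earlier call. If $k'>k$, that call hit $k'-1$ or $k'+1$, which contradicts the choice of the query. Hence $k'=k$, and station $k$ was accessed by more than $N$ calls. This holds for every $k$, so more than $PN$ calls were made, a contradiction.

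\emph{Step 2: premature stations are unlikely.} We may generate the data as they are needed. Give each station an iid sequence of data, and assign the next unused datum whenever the station is accessed with an index that is new to it. This leaves the distribution of the run unchanged.

Fix $k$. Define a modified run in which $\ell_k$, $b_k$ and $\Phi_k$ are replaced by zero in \eqref{eq:F}. The modified run stops as soon as it has issued a query whose answer needs the $(N+1)$-st datum of station $k$. If station $k$ is premature, the two runs issue the same queries up to and including its first hit. It therefore suffices to bound the probability of the event $\mathcal A$ that the modified run hits station $k$.

The modified run depends on $(\bze_k,\bv_k)$ only through the first $N$ data of station $k$. Let $\PP_0$ be the distribution under which the $N$ signs $Y$ in these data are replaced by independent fair signs. Under $\PP_0$ the modified queries are independent of $(\bze_k,\bv_k)$, so Lemma~\ref{lem:hit} gives
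\[
\PP_0(\mathcal A)\le(PN+1)\,2\epsilon^7\le4\epsilon^3 .
\]
The likelihood ratio $d\PP/d\PP_0$ is the product of $1+Y\mu(\bnu,\tau)$ over the $N$ data. By Lemma~\ref{lem:datum}, its second moment under $\PP_0$ is at most $(1+8\lambda^2\rho)^N\le e$. The Cauchy--Schwarz inequality gives $\PP(\mathcal A)\le\sqrt{4e\epsilon^3}\le4\epsilon^{3/2}$.

There are $P\le1/\epsilon$ stations, so the success probability, averaged over the instance, is at most $4\sqrt\epsilon$. Some instance attains this bound, and Lemma~\ref{lem:class} places it in the required class. \qed

\section{Conclusion and Future Work}\label{sec:conclusion}
For branching and monotone simulations, the reuse of replications proposed by \citet{source} lowers the work bound by a power of $\epsilon$. With a Lipschitz gradient, the resulting rate $\tO(\epsilon^{-4})$ equals the one that \citet{hsp} obtain for Lipschitz sample paths. For branching simulations, no algorithm attains an exponent below $3+1/p$ in all dimensions.

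Several questions remain. We have not optimized the power of $d$ in \eqref{eq:work}, and we report no numerical experiments. The loss of $120/d$ in Theorem~\ref{thm:lower} leaves the exact exponent in each fixed dimension undetermined, and that theorem does not cover monotone models. We have also not proved that reuse is necessary for the improved rate. Finally, Algorithm~\ref{alg:tr} keeps its radius fixed within a stage. A practical solver would let the pool grow under the radius updates and variance estimates of ASTRO-DF.

\appendix
\section{Proof of Proposition~\ref{prop:classes}}\label{app:classes}
Fix $\bc$, $0<r\le1$, and $\bx,\by\in\cB(\bc;\theta r)$. Write $\delta=\|\by-\bx\|$ and $D=F(\by,\xi)-F(\bx,\xi)$, and drop the arguments of $V$ and $w$. Then $\delta\le r\le w$.

\paragraph{Branching models} Use the representation on $\cB(\bc;1)$. If $R_1(\bc)>r$, a single piece is active on $\cB(\bc;r)$ and $V\le2Br$. Therefore
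\[
\E w\le r+2r\,\E B+\PP\{R_1(\bc)\le r\}\le4Lr .
\]
For the second inequality in \eqref{eq:probe}, note that $|D|\le B+B\delta\le2B$ always, and split the expectation of $D^2/w$ over three events.

\emph{The segment $[\bx,\by]$ meets no zero set.} Then $|D|\le B\delta$, so $D^2/w\le B^2\delta$. The contribution is at most $L\delta$.

\emph{The segment meets a zero set and $R_2(\bx)\le2r$.} Then $R_1(\bx)\le\delta$ and $D^2/w\le4B^2/r$. By Definition~\ref{def:branch}(iii), the contribution is at most $8L\delta$.

\emph{The segment meets a zero set and $R_2(\bx)>2r$.} Again $R_1(\bx)\le\delta$. We claim that $D^2/w\le16\sqrt d\,B^4$, so that the contribution is at most $16\sqrt d\,L\delta$. If $r\ge1/(4\sqrt d\,B^2)$, the claim follows from $D^2/w\le4B^2/r$. Assume that $r<1/(4\sqrt d\,B^2)$.

Let the switching function $g$ vanish at $\bz\in[\bx,\by]$. No other zero set meets $\cB(\bc;r)\subset\cB(\bx;2r)$. On $\cB(\bc;r)$, then, $F$ equals one piece $A^+$ where $g\ge0$ and another piece $A^-$ where $g<0$. Choose a signed coordinate vector $\bm e$ with $\bm e^\top\nabla g(\bz)\ge\|\nabla g(\bz)\|/\sqrt d$. Taylor expansion at $\bz$ gives
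\[
\pm g(\bc\pm r\bm e)\ge\|\nabla g(\bz)\|\Big(\frac r{\sqrt d}-\theta r\Big)-2Br^2\ge\frac{r}{2\sqrt d\,B}-2Br^2>0 .
\]
The probe thus contains a point on each side of the surface, and $V\ge|A^+(\bx)-A^-(\bx)|-4Br$. It follows that
\[
|D|\le|A^+(\bx)-A^-(\bx)|+B\delta\le5B(r+V).
\]
Together with $|D|\le2B$, this gives $|D|\le5Bw$. Hence $D^2/w\le10B^2$, which proves the claim.

The three contributions sum to at most $25\sqrt d\,L\delta$.

\paragraph{Monotone models} Every probe point lies between $\bc-r\bm1$ and $\bc+r\bm1$ in the coordinatewise order. Hence $\E V\le2\sqrt d\,Lr+2Lr$, and $\E w\le5\sqrt d\,Lr$.

The points $\bx$ and $\by$ lie between the probe points $\bc^\pm=\bc\pm r\bm1/\sqrt d$. Therefore
\[
|D|\le F^\uparrow(\bc^+,\xi)-F^\uparrow(\bc^-,\xi)+L\delta\le V+3Lr .
\]
Since also $|D|\le2L$, we obtain $|D|\le3Lw$. Finally, $\|\bx\vee\by-\bx\wedge\by\|=\delta$, so
\[
\E[D^2/w]\le3L\,\E|D|\le3L\Big(\E\big[F^\uparrow(\bx\vee\by,\xi)-F^\uparrow(\bx\wedge\by,\xi)\big]+L\delta\Big)\le6L^2\delta .
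\]
For both classes, all the constants are at most $25\sqrt d\,L^2$. \qed

\end{document}
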